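# Sharp thresholds for singular subspaces and singular values under random perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix of rank at most $r$ is observed in additive noise with independent entries of size $\tau$. Known perturbation bounds deteriorate as $r$ grows, and we determine how much of this loss is unavoidable. Above the noise level, bilinear forms of the leading $k$-dimensional singular subspace can be estimated with error $O(\tau/\delta_k)$, free of rank and dimension, once the gap $\delta_k$ exceeds $C\tau\sqrt r$. Below $c\tau\sqrt r$, every estimator has constant worst-case error. If the subspace is specified by a cutoff level instead of its dimension, the threshold drops to $\tau\sqrt r/\log r$. We also find the minimax rate for the singular values in every unitarily invariant norm, which gives an optimal stochastic form of Mirsky's theorem. The upper bounds require four moments and known, possibly unequal, variances. They follow from a second moment estimate for the characteristic polynomial of the data after imaginary noise has been added.

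## 1. Introduction

Spectral methods infer the singular values and singular subspaces of a signal from a noisy copy. Perturbation theory measures how far the noise moves these objects. Part of that movement is systematic and can be undone, and this paper determines the size of the part that cannot.

Let $A$ be a deterministic real $N\times n$ matrix of rank at most $r\le\min\{N,n\}$. Full rank is allowed. We observe
$$\widetilde A=A+E.$$
Write $A=\sum_{j\le r}\sigma_ju_jv_j^T$ with $\sigma_1\ge\dots\ge\sigma_r\ge\sigma_{r+1}:=0$, and put
$$U=(u_1,\dots,u_r),\quad V=(v_1,\dots,v_r),\quad P_k=\sum_{j\le k}u_ju_j^T,\quad \delta_k=\sigma_k-\sigma_{k+1}.$$
Tildes denote the corresponding objects for $\widetilde A$.

The classical results are the theorems of Mirsky and Wedin [3]. The first gives $|\!|\!|\widetilde\sigma-\sigma|\!|\!|\le|\!|\!|E|\!|\!|$ in every unitarily invariant norm. The second gives $\|\widetilde P_k-P_k\|\lesssim\|E\|/\delta_k$. For Gaussian noise of variance $\tau^2$ and $\sigma_k\gtrsim\tau\sqrt{N+n}$, Wang [22], following [17], proved that with high probability
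$$\|\widetilde P_k-P_k\|\lesssim\frac{\tau\sqrt{k(r+\log(N+n))}}{\delta_k}+\frac{\|E\|}{\sigma_k}\quad\text{if}\quad\delta_k\gtrsim\tau r\sqrt{r+\log(N+n)}.$$
Under the same gap condition she bounded bilinear forms of the singular vectors, again with a factor $\sqrt r$. She also located the singular values, after a correction, to within $\tau r\sqrt{r+\log(N+n)}$. Her paper leaves open the correct dependence on $r$ and the case of heteroskedastic noise.

We take up these questions for the best possible estimator, in place of the raw singular value decomposition. The answers, up to absolute constants and at a fixed confidence level, are as follows.

| Target | Sharp answer |
|---|---|
| $x^TP_ky$, above the noise level | error $\tau/\delta_k$, gap threshold $\tau\sqrt r$ |
| the same, with a cutoff level given in place of $k$ | gap threshold $\tau\sqrt r/\log r$ |
| singular values above the noise level | norm of the vector $\tau\sqrt r\,\ell$ |
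| arbitrary singular values | norm of the vector $\tau(Nn)^{1/4}\ell$ |

Here the norm is any unitarily invariant norm, and
$$\ell_j=\frac{\log(er/j)}{\log(er)},\qquad 1\le j\le r.$$

**Organization:** Section 2 states the upper bounds, Section 3 reviews earlier work, and Section 4 states the lower bounds. Section 5 contains the basic tools and an overview of the proofs, which occupy Sections 6–8.

**Notation:** The letters $c,C$ denote positive absolute constants. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$. Unitarily invariant norms are normalized and are applied to a vector $z$ through $\operatorname{diag}(z)$. The symbol $\vee$ is the coordinatewise maximum. Transposes never involve complex conjugation.

## 2. New results on singular subspaces and singular values

Throughout this section, the entries of $E$ are independent and centered, $\mathbb EE_{ab}^4\le\tau^4$, and the variances $s_{ab}^2$ are known. Let $E'$ have independent entries $\pm s_{ab}$ with fair signs, independent of $E$. All our estimators are computed from
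$$\mathcal Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\qquad Z=\widetilde A+iE'.$$

### 2.1. Bilinear forms of singular subspaces

Take the Riesz projection of $\mathcal Z$ associated with its $k$ eigenvalues of largest real part. Let $\widehat P_k$ be twice the real part of its upper left $N\times N$ block. Let $\dot P_k(E)$ be the derivative at $t=0$ of the leading rank-$k$ left singular projection of $A+tE$. For a unit vector $x$, set
$$\omega(x)^2=\frac{\|U^Tx\|^2}{\delta_k}+\frac1{\sigma_k}\le\frac2{\delta_k}.$$

**Theorem 1 (Rank-free bilinear forms).** *Let $1\le k\le r$, and suppose that*
$$\theta:=\frac{\tau\sqrt r}{\delta_k}+\frac{\tau\sqrt{N+n}}{\sigma_k}\le c.$$
*There is an event $\Omega$ of probability at least $1-C\theta^2$ on which $\widehat P_k$ is well defined, and for all unit $x,y\in\mathbb R^N$,*
$$\mathbb E\Big[\big|x^T(\widehat P_k-P_k-\dot P_k(E))y\big|\mathbf 1_\Omega\Big]\le C\theta\,\tau\,\omega(x)\omega(y),$$
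$$\|x^T\dot P_k(E)y\|_{L^2}\le C\tau\,\omega(x)\omega(y).$$
*In particular, $\mathbb E\big[|x^T(\widehat P_k-P_k)y|\mathbf 1_\Omega\big]\le C\tau/\delta_k$.*

Thus the error is already $O(r^{-1/2})$ when $\delta_k$ is a large constant multiple of $\tau\sqrt r$. For i.i.d. Gaussian noise, $x^T\dot P_k(E)y$ is normal and its variance is the Cramér–Rao bound. Interior subspaces are covered by taking differences, and right singular subspaces by transposing.

### 2.2. Gaps smaller than $\tau\sqrt r$

For $\mu>0$, let $P_{>\mu}=\sum_{\sigma_j>\mu}u_ju_j^T$.

**Theorem 2 (A prescribed cutoff).** *Let $\varepsilon\in(0,1)$, $0<\delta\le\tau\sqrt r$ and $\mu\ge C\varepsilon^{-1/2}\tau\sqrt{N+n}$. There is an estimator $\widehat P$ with the following property. If $A$ has no singular value in $(\mu-\delta,\mu+\delta)$, then there is an event $\Omega$ of probability at least $1-\varepsilon$ such that, for all unit $x,y$,*
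$$\mathbb E\big[|x^T(\widehat P-P_{>\mu})y|\mathbf 1_\Omega\big]\le C\exp\Big(-c\sqrt\varepsilon\,\frac{\delta\log r}{\tau\sqrt r}\Big).$$

A gap equal to any fixed fraction of $\tau\sqrt r$, however small, therefore gives an error polynomially small in $r$.

### 2.3. Stochastic Mirsky's theorem

**Theorem 3 (Unitarily invariant norms).** *Let $\varepsilon\in(0,1)$, and take either*

*(a) $h=\tau(Nn)^{1/4}$ and $\sigma_*=0$, or*

*(b) $h=\tau\sqrt r$ and $\sigma_*=C\varepsilon^{-1/2}\tau\sqrt{N+n}$.*

*There is an estimator $\widehat\sigma\in\mathbb R^r$ such that, for every $A$ of rank at most $r$, with probability at least $1-\varepsilon$,*
$$|\!|\!|\widehat\sigma-\sigma\vee\sigma_*|\!|\!|\le C\varepsilon^{-1/2}h\,|\!|\!|\ell|\!|\!|$$
*simultaneously for all unitarily invariant norms.*

No separation between singular values and no bound on $\sigma_1$ are assumed. For the Schatten $p$-norm,
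$$|\!|\!|\ell|\!|\!|\asymp r^{1/p}\min\{1,p/\log(er)\},$$
and for the Ky Fan $k$-norm, $|\!|\!|\ell|\!|\!|\asymp k\log(er/k)/\log(er)$.

## 3. Related work

**Stochastic perturbation bounds.** Besides [17, 22], Tran and Vu [21] obtained Davis–Kahan bounds under moderate gaps. Liu, Wang and Wang [16] treated heterogeneous sub-Gaussian noise. They showed that unequal variances bias the empirical eigenspaces, and studied corrections for this bias. Their gap condition is at least of order $\tau r\log n$. No term depending on the variance profile appears in Theorem 1.

**Linear and bilinear forms.** Koltchinskii and Xia [11] proved concentration of bilinear forms under Gaussian noise when the gap exceeds $\|E\|$, and identified the bias for a simple singular value. Koltchinskii and Zhilova [12] developed iterated bias reduction for smooth functionals. Li, Cai, Poor and Chen [15] and Agterberg [1] debiased individual eigenvectors of low-rank Gaussian models with small gaps.

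Closest in spirit are Chen, Cheng and Fan [8] and Cheng, Wei and Chen [9], who found that eigenvectors of asymmetric data matrices have little bias. To our knowledge, neither a rank-free bound at gaps of order $\tau\sqrt r$ nor the threshold $\tau\sqrt r/\log r$ was known.

**Estimation of spectra.** Kong and Valiant [13] recovered covariance spectra from unbiased moment estimates. Thépaut and Verzelen [20] studied Schatten norms and the singular value sequence under i.i.d. Gaussian noise. The scale $(Nn)^{1/4}$ and a logarithmic gain in $\ell_1$ loss are due to them. Theorem 3 adds the profile $\ell$ that governs all norms, the dimension-free regime (b), and general noise.

**Methods.** Adding imaginary noise to remove bias is Stefanski's device for measurement error models [19]. Bounding a random determinant through the second moments of its minors goes back to work such as [2, 5]. Our lower bounds combine the moment matching method [14, 6] with the second moment method for undetectable spikes [10].

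## 4. Discussions

### 4.1. Optimality of the results

Say that a quantity *cannot be estimated to within $t$* on a class if every estimator, randomized or not, errs by at least $t$ with probability at least $1/3$ for some matrix in the class.

**Theorem 4 (Lower bounds).** *Let $E$ have i.i.d. $\mathcal N(0,\tau^2)$ entries, and let $\sigma_0>0$ be arbitrary.*

*(i) Let $1\le k<r$, and consider rank-$r$ matrices with $\sigma_r\ge\sigma_0$ and $\delta_k=\delta>0$. For suitable unit $x,y$, the form $x^TP_ky$ cannot be estimated to within $1/2$ if $\delta\le\tau\sqrt r/8$, nor to within $\tau/(10\delta)$ if $\delta\ge\tau$.*

*(ii) Let $r\ge C$, $0<\delta\le c\tau\sqrt r$ and $\mu\ge\tau\sqrt r$. On matrices of rank at most $r$ with no singular value in $(\mu-\delta,\mu+\delta)$, the form $e_1^TP_{>\mu}e_1$ cannot be estimated to within*
$$c\exp\Big(-C\,\frac{\delta\log r}{\tau\sqrt r}\Big).$$

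*(iii) In any unitarily invariant norm, $\sigma$ cannot be estimated to within $c\tau(Nn)^{1/4}|\!|\!|\ell|\!|\!|$ on matrices of rank at most $r$. It cannot be estimated to within $c\tau\sqrt r\,|\!|\!|\ell|\!|\!|$ on rank-$r$ matrices with $\sigma_r\ge\sigma_0$.*

By Theorems 1 and 4(i), the optimal error for $x^TP_ky$ falls from a constant to order $r^{-1/2}$ while the gap changes only by a constant factor.

### 4.2. Scope of this work

Some information about the variances is needed. For $r=N=n$, a zero signal in Gaussian noise of variance 2 is indistinguishable from a standard Gaussian signal in noise of variance 1. This forces a nuclear norm error of order $n^{3/2}$.

Two i.i.d. observations can replace knowledge of the variances. The matrix $Z=\frac{1+i}2\widetilde A_1+\frac{1-i}2\widetilde A_2$ satisfies (5.1) below, so the proofs apply with $E$ the average of the two noises.

We have not optimized the dependence on the confidence level. The estimator in Theorem 3 is defined by feasibility conditions, and we make no claim about its running time.

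## 5. Basic tools and proof overview

### 5.1. Basic tools

Put $H=Z-A$. Its entries are independent and satisfy
$$\mathbb EH_{ab}=\mathbb EH_{ab}^2=0,\qquad\mathbb E|H_{ab}|^2\le2\tau^2,\qquad\mathbb E|H_{ab}|^4\le4\tau^4.\tag{5.1}$$
Form $\mathcal A,\mathcal E,\mathcal H$ from $A,E,H$ as $\mathcal Z$ was formed from $Z$. Then $\mathcal A$ has eigenvectors $(u_j,\pm v_j)/\sqrt2$ with eigenvalues $\pm\sigma_j$, which we list as $\lambda_1,\dots,\lambda_{2r}$. It vanishes on the range of $\Pi_0=(I-UU^T)\oplus(I-VV^T)$. Define
$$R(w)=(w-\mathcal A)^{-1},\qquad G(w)=(w-\mathcal Z)^{-1},\qquad D(w)=\frac{\det(w-\mathcal Z)}{\det(w-\mathcal A)}.$$

Since $D(\infty)=1$, the argument principle gives a **counting principle**. If $x\in\mathbb R$ is not an eigenvalue of $\mathcal A$ and $|D-1|<1$ on the line $\operatorname{Re}w=x$, then $\mathcal Z$ and $\mathcal A$ have equally many eigenvalues to the right of that line.

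Fix $\rho>0$ and let $\Gamma=\rho I_N\oplus\rho^{-1}I_n$. For a deterministic complex matrix $X$, set
$$\|X\|_\star=\sqrt6\,\tau\|\Gamma X\Gamma\|_F,\qquad\Delta(X)=\det(I-X\mathcal H)=\sum_{q\ge0}\Delta_q(X),$$
where $\Delta_q$ is homogeneous of degree $q$. Thus $D(w)=\Delta(R(w))$.

**Lemma 5 (Determinant estimate).** *For every $q$, we have $\|\Delta_q(X)\|_{L^2}\le\|X\|_\star^q$. On the ball $\|X\|_\star\le1/4$, the map $\Delta$ is $8$-Lipschitz into $L^2$. If $\|R(w)\|_\star\le1/4$, then $\|D'(w)\|_{L^2}\le8\|R(w)^2\|_\star$.*

*Proof.* Since $\Gamma\mathcal H\Gamma=\mathcal H$, we have $\Delta_q(X)=\Delta_q(\Gamma X\Gamma)$. So it suffices to prove the first claim for $\rho=1$.

Put $v=6\tau^2$. By (5.1), for any complex $c_0,\dots,c_3$,
$$\mathbb E|c_0+(c_1+c_2)H_{ab}+c_3H_{ab}^2|^2\le|c_0|^2+v|c_1|^2+v|c_2|^2+v^2|c_3|^2.$$
Let $f(Y)=\sum_\alpha c_\alpha Y^\alpha$ be a polynomial of degree at most one in each entry of a square matrix $Y$. Each $H_{ab}$ occupies exactly two positions of $\mathcal H$. Applying the last inequality conditionally, one pair $(a,b)$ at a time, gives
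$$\mathbb E|f(\mathcal H)|^2\le\sum_\alpha v^{|\alpha|}|c_\alpha|^2.$$

By the Cauchy–Binet formula, $\Delta_q(X)=f(\mathcal H)$ for
$$f(Y)=(-1)^q\sum_{|S|=|T|=q}\det X_{T,S}\det Y_{S,T}.$$
Each pair $(S,T)$ contributes $q!$ monomials, and all these monomials are distinct. With $e_q$ the elementary symmetric polynomial of the eigenvalues,
$$\mathbb E|\Delta_q(X)|^2\le v^qq!\sum_{S,T}|\det X_{T,S}|^2=v^qq!\,e_q(X^*X)\le(v\|X\|_F^2)^q.$$

It follows that $\|\Delta(X)\|_{L^2}\le2$ on the ball of radius $1/2$. Cauchy's estimate bounds the derivative of $\Delta$ by $8$ on the ball of radius $1/4$. The last claim follows from $R'=-R^2$. ∎

**Lemma 6 (Isotropic estimate).** *Let $\rho=1$, and suppose that $R=R(w)$ satisfies $\|R\|_\star\le1/4$. For deterministic $\mathbf x,\mathbf y\in\mathbb R^{N+n}$,*
$$\|\mathbf x^TR\mathcal HR\mathbf y\|_{L^2}\le C\tau\|R\mathbf x\|\|R\mathbf y\|,$$
$$\mathbb E\big[|\mathbf x^T(G-R-R\mathcal HR)\mathbf y|\,\mathbf 1_{\{|D(w)|\ge1/2\}}\big]\le C\|R\|_\star\,\tau\|R\mathbf x\|\|R\mathbf y\|.$$

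*Proof.* Put $a=R\mathbf x$ and $b=R\mathbf y$, and note that $R^T=R$. Since $\Delta_1(ba^T)=-a^T\mathcal Hb$, the first bound follows from Lemma 5.

The formula for a rank-one update of a determinant gives
$$\Delta(R+sba^T)=D-sB,$$
where $B$ does not depend on $s$ and equals $D\,\mathbf x^T(G-R)\mathbf y$ when $D\ne0$. Choose $s=\|R\|_F/(\|a\|\|b\|)$, so that $\|R+sba^T\|_\star\le2\|R\|_\star$. Summing Lemma 5 over $q\ge2$ for both matrices yields $s\|B-a^T\mathcal Hb\|_{L^2}\le10\|R\|_\star^2$. Also $\|D-1\|_{L^2}\le2\|R\|_\star$. Now apply the Cauchy–Schwarz inequality to
$$\frac BD-a^T\mathcal Hb=\frac{(B-a^T\mathcal Hb)+(1-D)\,a^T\mathcal Hb}{D}.\qquad∎$$

**Normalization for Theorems 2 and 3.** In case (a), take $\rho^4=\sqrt{n/N}$ and $\beta=1$. In case (b), take $\rho=1$ and $\beta=\sqrt{(N+n)/r}$. Put $\gamma=\sqrt{12}\,h$. For any function $\phi$ on the spectrum of $\mathcal A$,
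$$\|\phi(\mathcal A)(I-\Pi_0)\|_\star^2\le\frac{\gamma^2}{2r}\sum_{j=1}^{2r}|\phi(\lambda_j)|^2,\qquad\|\Pi_0\|_\star\le\gamma\beta.\tag{5.2}$$
In case (a), this uses $\max\{\rho^4,\rho^{-4}\}\le\sqrt{Nn}/r$ and $\rho^4N+\rho^{-4}n=2\sqrt{Nn}$.

We rescale the model so that $\gamma=c_0\sqrt\varepsilon$, where $c_0$ is a small absolute constant. One new unit of length equals $C\varepsilon^{-1/2}h$ in the original scale. Let
$$\mathcal L=\{w:\operatorname{Im}w=1,\ |w|\ge\beta\}.$$

**Lemma 7 (Uniform control).** *With probability at least $1-C\gamma^2$, we have $|D-1|\le1/2$ on $\{|\operatorname{Im}w|\ge1,\ |w|\ge\beta\}$, and*
$$\sup_{\mathcal L}|D'|\le1,\qquad\int_{\mathcal L}|D'|^2\le1.$$

*Proof.* Write $D=D_0+D_1$ with $D_0(w)=\Delta(\Pi_0/w)$. The variable $W_0=\sum_{q\ge1}q\beta^{-q}|\Delta_q(\Pi_0)|$ satisfies $\|W_0\|_{L^2}\le C\gamma$. For $|w|\ge\beta$, we have $|D_0-1|\le W_0$ and $|D_0'|\le W_0/|w|$.

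On $\mathcal D=\{|\operatorname{Im}w|\ge1/2,\ |w|\ge\beta/2\}$, both $R(w)$ and $\Pi_0/w$ have $\star$-norm at most $4\gamma$. Lemma 5 and (5.2) give
$$\mathbb E|D_1(w)|^2\le\frac{C\gamma^2}{r}\sum_j|w-\lambda_j|^{-2}.$$
Hence the area integral $W_1=\iint_{\mathcal D}|D_1|^2|\operatorname{Im}w|^{-2}$ has mean at most $C\gamma^2$.

For $w$ in the region of the lemma, the disc of radius $|\operatorname{Im}w|/2$ about $w$ lies in $\mathcal D$. The mean value inequality gives $|D_1(w)|^2\le CW_1$. For $w\in\mathcal L$, Cauchy's formula bounds $|D_1'(w)|^2$ by $C$ times the integral of $|D_1|^2$ over that disc. So both $\sup_{\mathcal L}|D_1'|^2$ and $\int_{\mathcal L}|D_1'|^2$ are at most $CW_1$. Markov's inequality for $W_0^2$ and $W_1$ finishes the proof. ∎

Finally, for $T\ge1$ and an integer $p\ge2$, let $K$ be the probability density proportional to
$$e^{-Tt^2}\Big(\frac{\sin(Tt/p)}{Tt/p}\Big)^{2p}.$$
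It is even and entire. Integration over $|t|\le1/T$ shows that the normalizing factor is at most $3T$. We have $|\sin z/z|\le e^{|\operatorname{Im}z|}$, and $|\sin t/t|\le1/|t|$ for real $t$. With $\eta=3p/T$, these give
$$|K(t+iy)|\le3e^{4T-Tt^2}\quad\text{for }|y|\le1,\tag{5.3}$$
$$\int_{|t|\ge\eta}K\le Ce^{-p},\qquad\int_{|t|\ge\eta}|t|K(t)\,dt\le\frac{Ce^{-p}}T.\tag{5.4}$$

### 5.2. Proof overview

Lemma 6 compares the resolvent of $\mathcal Z$ directly with that of the signal. The usual correction term of a local law is absent because $\mathbb EH_{ab}^2=0$. If the gap is wide enough, a contour can pass through it, and Theorem 1 follows.

Otherwise we stay at distance one from the real axis and use the kernel $K$. It resolves distances of order $1/T$ and amplifies errors by $e^{4T}$. We can afford $T\asymp\log r$, which gives Theorem 2 and the Ky Fan $k$-norms with $k\ge\sqrt r$ in Theorem 3. The largest errors in Theorem 3 need a second argument. We show that they could occur only where the spectrum is sparse, and there the counting principle excludes them.

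## 6. Proofs of Theorems 1 and 2

Write $\mathbf x=(x,0)$ and $\mathbf y=(y,0)$. The spectral projection of $\mathcal A$ onto $(\mu,\infty)$ has upper left block $\frac12P_{>\mu}$.

### 6.1. Proof of Theorem 1

Take $\rho=1$, $\mu=(\sigma_k+\sigma_{k+1})/2$ and $w=\mu+it$. Then $\|R(w)\|_\star\le7\theta$, and
$$\|R(w)^2\|_F\le\frac{\sqrt{2r}}{\delta_k^2/4+t^2}+\frac{\sqrt{N+n}}{\sigma_k^2/4+t^2}.$$
By Lemma 5 and Minkowski's inequality, $\int|D'(\mu+it)|\,dt$ has $L^2$ norm at most $C\theta$. Hence
$$\Omega=\Big\{\sup_t|D(\mu+it)-1|\le1/2\Big\}$$
has probability at least $1-C\theta^2$. On $\Omega$, exactly $k$ eigenvalues of $\mathcal Z$ lie to the right of the line and none lies on it. The Riesz formula gives
$$x^T(\widehat P_k-P_k)y=-\frac1\pi\operatorname{Re}\int_{\mathbb R}\mathbf x^T(G-R)\mathbf y\,dt.$$
Differentiating the same formula along a real perturbation gives
$$x^T\dot P_k(E)y=-\frac1\pi\int\mathbf x^TR\mathcal ER\mathbf y\,dt=-\frac1\pi\operatorname{Re}\int\mathbf x^TR\mathcal HR\mathbf y\,dt.$$
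The second equality holds because $X\mapsto\int RXR\,dt$ maps real matrices to real matrices. Moreover,
$$\int\|R\mathbf x\|^2dt=\pi\,\mathbf x^T|\mu-\mathcal A|^{-1}\mathbf x\le2\pi\,\omega(x)^2.$$
Integrating both bounds of Lemma 6 in $t$ and applying the Cauchy–Schwarz inequality proves the theorem. ∎

### 6.2. Proof of Theorem 2

Use the normalization of case (b). Then $\tau\le r^{-1/2}$, $\delta\le1$ and $\mu\ge\beta+10$. It suffices to obtain the bound $Cr^{-\delta/60}$.

Put $T=1+\frac1{20}\log r$. If $\delta T<6$, the estimator $\widehat P=0$ suffices. Otherwise take $p=\lfloor\delta T/3\rfloor$ and $f(w)=\int_{-\infty}^{w-\mu}K$. By (5.4),
$$\|f(\mathcal A)-\mathbf 1_{(\mu,\infty)}(\mathcal A)\|\le Ce^{-p}\le Cr^{-\delta/60}.$$
By (5.3), $|f|\le Ce^{4T}$ on the strip $|\operatorname{Im}w|\le1$, and $f$ tends to $0$ and $1$ at its two ends at a Gaussian rate. Define
$$\Psi(X)=\frac1{2\pi i}\int_{\mu-10}^\infty\Big[f(t-i)(t-i-X)^{-1}-f(t+i)(t+i-X)^{-1}\Big]dt.$$
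The integrand is $O(t^{-2})$ at infinity. For $X=\mathcal A$, integration over all of $\mathbb R$ would give $f(\mathcal A)$ by Cauchy's formula. By (5.3), the omitted part has norm at most $Ce^{-96T}$.

Let $\Omega$ be the event of Lemma 7, on which $\Psi(\mathcal Z)$ is defined. Let $\widehat P$ be twice the real part of its upper left block. Since $\int\|R(t\pm i)\mathbf x\|^2dt=\pi$, Lemma 6 yields
$$\mathbb E\big[|\mathbf x^T(\Psi(\mathcal Z)-\Psi(\mathcal A))\mathbf y|\mathbf 1_\Omega\big]\le Ce^{4T}\tau\le Cr^{-3/10}.$$
Adding the three errors completes the proof. ∎

## 7. Proof of Theorem 3

We use the normalization of Section 5. In case (b), the constant in $\sigma_*$ is chosen so that $\sigma_*\ge\beta+10$. In both cases, $\mathcal L$ then contains the half-line $\{t+i:t\ge\sigma_*-10\}$.

### 7.1. The estimator

For $s_1\ge\dots\ge s_r\ge0$, let $\lambda$ run through the $2r$ points $\pm s_j$, with multiplicity. Define
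$$F_s(x)=\#\{\lambda>x\},\qquad m_s(x)=\#\{|\lambda-x|\le2\},\qquad M_s(x)=\sum_\lambda\frac1{1+(x-\lambda)^2},$$
$$D_s(w)=\frac{\det(w-\mathcal Z)}{w^{N+n-2r}\prod_j(w^2-s_j^2)}.$$
Let $\widehat F(x)$ count the eigenvalues of $\mathcal Z$ with real part greater than $x$. Call $s$ *feasible* if it satisfies the following two conditions.

**(F1)** On $\mathcal L$ we have $|D_s-1|\le1/2$ and $|D_s'|\le1$, and $\int_{\mathcal L}|D_s'|^2\le1$.

**(F2)** For every integer $x_0\ge\beta+1$ with $m_s(x_0)^5\le C_1M_s(x_0)$, the set $\{x\in[x_0-1,x_0+1]:F_s(x)\ne\widehat F(x)\}$ has measure less than $1$.

The absolute constant $C_1$ is fixed in Section 7.4, independently of $c_0$. Select a feasible $s$ measurably, taking $s=0$ if there is none, and output $\widehat\sigma=s\vee\sigma_*$.

### 7.2. The true singular values are feasible

Since $D_\sigma=D$, condition (F1) holds on the event of Lemma 7.

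Fix $x_0$ as in (F2), and write $m=m_\sigma(x_0)$ and $M=M_\sigma(x_0)\le2r$. If $m\ge1$, remove from $[x_0-1,x_0+1]$ all points within $1/(4m)$ of some $\lambda_j$. This removes measure at most $1/2$. At each remaining $x$,
$$\sum_j\big(|x-\lambda_j|^{-2}+|x-\lambda_j|^{-4}\big)\le C(m^5+M)\le CM.$$
By (5.2), $\|R(x+iy)\|_\star\le C\gamma\le1/4$. Lemma 5 now gives
$$\mathbb P\Big(\int_{-1}^1|D'(x+iy)|\,dy\ge\frac12\Big)\le C\gamma^2\Big(\frac{M_\sigma(x_0)}r+\frac{\beta^2}{x_0^4}\Big).\tag{7.1}$$
If this integral is less than $1/2$ and the event of Lemma 7 holds, then $|D-1|<1$ on the whole vertical line. The counting principle then gives $\widehat F(x)=F_\sigma(x)$.

By Fubini's theorem and Markov's inequality, the probability that the event in (7.1) occurs for a set of $x$ of measure at least $1/2$ obeys the same bound, with a larger constant. These bounds sum to at most $C\gamma^2$ over $x_0$. Thus $\sigma$ is feasible with probability at least $1-C\gamma^2\ge1-\varepsilon$.

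The rest of the proof is deterministic. Let $a,b$ be feasible, and put $z=a\vee\sigma_*-b\vee\sigma_*$. We show that $|\!|\!|z|\!|\!|\le C|\!|\!|\ell|\!|\!|$.

### 7.3. Smoothed counting functions

Put $g=F_a-F_b$ and $M=M_a+M_b$. In the upper half-plane, using principal logarithms, define
$$\Lambda(w)=\sum_{j,\pm}\big[\log(w\mp a_j)-\log(w\mp b_j)\big].$$
On our half-line, $\Lambda=\log D_b-\log D_a$, because both sides are continuous logarithms of the same function and vanish at infinity. Condition (F1) therefore gives, on that half-line,
$$|\operatorname{Im}\Lambda|\le\pi/3,\qquad|\Lambda'|\le4,\qquad\int|\Lambda'|^2\le16.\tag{7.2}$$

**Lemma 8.** *For $x\ge\sigma_*$,*
$$|K*g(x)|\le\frac13+Ce^{4T}\int_{-10}^{10}|\Lambda'(x+t+i)|\,dt+C(1+M(x))e^{-46T}.$$

*Proof.* The boundary values of $\operatorname{Im}\Lambda$ on the real axis are $\pi g$. Shifting the contour and using $\int K(t+i)\,dt=1$, we obtain
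$$\pi K*g(x)=\operatorname{Im}\Lambda(x+i)+\operatorname{Im}\int K(t+i)\big[\Lambda(x+t+i)-\Lambda(x+i)\big]dt.$$
The first term and the range $|t|\le10$ are controlled by (7.2) and (5.3). For all $t$,
$$|\Lambda''(x+t+i)|\le M(x+t)\le2(1+t^2)M(x).$$
So for $|t|>10$ the bracket is at most $C(1+M(x))t^4$ in modulus. Integrating against (5.3) gives the last term. ∎

### 7.4. The largest error

We claim that $\max_j|z_j|\le100$. Otherwise, by symmetry, $a_j-b_j\vee\sigma_*>100$ for some $j$. Then $g\ge1$ on the interval $(b_j\vee\sigma_*,a_j)$. Let $x_0$ be an integer nearest to its midpoint, so that $x_0\ge\beta+1$.

Since $a$ and $b$ are ordered,
$$g\ge m_a(x_0)\ \text{ on }[x_0-23,x_0-3],\qquad g\ge m_b(x_0)\ \text{ on }[x_0+3,x_0+23].$$
Counting the jumps between $x_0$ and $x$ also shows that $g(x)\ge-(1+|x-x_0|^2)M(x_0)$ for every $x$. By (5.3),
$$K*g(x_0-13)\ge\tfrac12m_a(x_0)-CM(x_0)e^{-46T},$$
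and the same holds at $x_0+13$ with $m_b$ in place of $m_a$.

Take $p=2$ and $T=1+\frac1{20}\log(1+M(x_0))$. Lemma 8 and (7.2) give
$$m_a(x_0)^5+m_b(x_0)^5\le C(1+M(x_0)).$$
Next, $|M_a(x_0)-M_b(x_0)|=|\operatorname{Im}\Lambda'(x_0+i)|\le4$. If $m_a(x_0)\ge1$, then $M_a(x_0)\ge1/5$, and hence $1+M(x_0)\le27M_a(x_0)$. In all cases, therefore, $m_a(x_0)^5\le C_1M_a(x_0)$ for an absolute constant $C_1$, and likewise for $b$. This defines $C_1$.

Condition (F2) now applies to both vectors. It yields $x\in[x_0-1,x_0+1]$ with $F_a(x)=\widehat F(x)=F_b(x)$, contradicting $g(x)\ge1$.

### 7.5. Ky Fan norms

By Fan's dominance theorem [3], it suffices to show that the $k$ largest $|z_j|$ sum to at most $Ck\ell_k$, for each $k$. Section 7.4 proves this when $r$ is bounded. It also covers $k\le\sqrt r$, where $\ell_k\ge1/2$. So let $r$ be large and $k>\sqrt r$, and take
$$T=1+\tfrac1{20}\log(1+4r),\qquad p=1+\lceil\log(er/k)\rceil,\qquad\eta=3p/T.$$

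Let $q(x)$ count the $j$ for which $[x-\eta,x+\eta]$ lies strictly between $a_j\vee\sigma_*$ and $b_j\vee\sigma_*$. Then
$$\Sigma:=\sum_j(|z_j|-2\eta)_+=\int q,$$
and $\{q\ge1\}$ is a subset of $[\sigma_*,\infty)$ of measure at most $\Sigma$.

Because $a$ and $b$ are ordered, all indices counted at a given $x$ have the same sign of $z_j$. If that sign is positive, then $q(x)\le F_a(x+\eta)-F_b(x-\eta)$, and the negative case is symmetric. Compare each indicator in these counts with its smoothed version. This gives
$$q(x)\le|K*g(x)|+\sum_\lambda\psi(x-\lambda),\qquad\psi(y)=\mathbf 1_{\{|y|\ge\eta\}}\int_{|y|}^\infty K,$$
where $\lambda$ runs through the $4r$ points $\pm a_j,\pm b_j$.

Integrate over $\{q\ge1\}$. Since $M\le4r$, the last term in Lemma 8 is at most $1/6$. By (7.2), (5.4) and the Cauchy–Schwarz inequality,
$$\Sigma\le\tfrac12\Sigma+Cr^{1/5}\sqrt\Sigma+Cre^{-p}/T.$$
Hence $\Sigma\le Cr^{2/5}+Ck/T\le Ck/T$. The $k$ largest $|z_j|$ therefore sum to at most $2k\eta+\Sigma\le Ck\ell_k$. Undoing the normalization proves Theorem 3. ∎

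## 8. Proof of Theorem 4

Set $\tau=1$. We use the standard reduction to testing. Suppose that two priors produce laws of $\widetilde A$ at total variation distance at most $0.3$. Suppose also that, outside a set of prior probability $0.01$ for each, their target values are at least $2t$ apart. Then the target cannot be estimated to within $t$. Indeed, such an estimator would give a test whose two error probabilities sum to at most $2/3+0.02<0.7$.

### 8.1. Two lemmas

**Lemma 9.** *Let $u,v$ be uniform on the unit spheres of subspaces of dimensions $N',n'$, possibly dependent, with $2\sqrt{N'n'}\ge h^2$. Let $\pi_\pm$ be laws on $[0,h/4]$ with equal moments up to order $L\ge0$. For fixed $A_0$, consider the laws of $A_0+\alpha uv^T+E$, where $\alpha\sim\pi_\pm$, $(u,v)$ and $E$ are independent. Their total variation distance is at most $0.3\cdot2^{-L}$.*

*Proof.* Let $(u',v')$ be an independent copy of $(u,v)$, and put $Y=\langle u,u'\rangle\langle v,v'\rangle$. We have $\mathbb E\langle u,u'\rangle^{2q}\le(2q-1)!!/N'^q$, and similarly for $v$. The Cauchy–Schwarz inequality gives $\mathbb E|Y|^q\le q!(4/h^2)^q$.

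Relative to the law of $A_0+E$, the squared $L^2$ distance between the two densities is
$$\sum_{q>L}\frac{\mathbb EY^q}{q!}\Big(\int\alpha^q\,d(\pi_+-\pi_-)\Big)^2\le\sum_{q>L}4^{-q}=\frac{4^{-L}}3.$$
The total variation distance is at most half the square root of this quantity. ∎

**Lemma 10.** *Let $J$ be $[-1,1]$ with finitely many open intervals removed, whose closures are disjoint and lie in $[-\frac12,\frac12]$. Suppose that one of them, $I$, satisfies $\sum_{I'\ne I}|I'|/\operatorname{dist}(I,I')\le2$. Let $J_I$ be the part of $J$ to the right of $I$. For each $L$, there is a signed measure $\nu$ on $J$, of total variation at most one, that annihilates all polynomials of degree at most $L$ and satisfies*
$$\nu(J_I)\ge\tfrac16e^{-CL|I|}.$$

*Proof.* Write the removed intervals as $(a_i,b_i)$. The Green function $\mathcal G$ of $\mathbb C\setminus J$ with pole at infinity vanishes on $J$. On the removed intervals it satisfies
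$$|\mathcal G'(t)|=\frac1{\sqrt{1-t^2}}\prod_i\frac{|t-c_i|}{\sqrt{|t-a_i||t-b_i|}}$$
for some $c_i\in(a_i,b_i)$ [23, §14]. On $I$, the factor from another interval $I'$ is at most $1+|I'|/\operatorname{dist}(I,I')$. The factor from $I$ has integral at most $\pi|I|$. Thus $\mathcal G\le C|I|$ on $I$.

Let a real polynomial $Q$ of degree at most $L$ approximate $\mathbf 1_{J_I}$ on $J$ with error $\kappa<1/2$. Then $|Q(1-Q)|\le3\kappa/2$ on $J$, and $Q=1/2$ somewhere in $I$. The Bernstein–Walsh inequality states that $|f|\le e^{(\deg f)\mathcal G}\sup_J|f|$ for polynomials $f$ [18]. Applied to $Q(1-Q)$, it gives $\kappa\ge\frac16e^{-CL|I|}$. The Hahn–Banach theorem now supplies $\nu$. ∎

### 8.2. Proof of (i)

All matrices here are supported on the upper left $r\times r$ block. Let
$$A_0=(\sigma_0+3\delta)I_{k-1}\oplus(\sigma_0+\delta)\oplus\sigma_0I_{r-k}.$$
If $k\le r/2$, compare $A_0$ with $A_0+2\delta zz^T$, where $z$ is a uniform unit vector in the last block. Both have $\delta_k=\delta$, and $e_k^TP_ke_k$ equals $1$ and $0$ respectively.

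If $k>r/2$, start instead from $(\sigma_0+3\delta)I_k\oplus(\sigma_0+2\delta)\oplus\sigma_0I_{r-k-1}$. Subtract $2\delta zz^T$ with $z$ uniform in the first block. This preserves $\delta_k$ and changes $e_{k+1}^TP_ke_{k+1}$ from $0$ to $1$. In both cases, Lemma 9 applies with $h=\sqrt r$ and $L=0$ whenever $\delta\le\sqrt r/8$.

For $\delta\ge1$, conjugate $A_0$ by a rotation of the plane $(e_k,e_{k+1})$ through an angle whose sine is $1/(4\delta)$. The matrix moves by $\sqrt2/4$ in Frobenius norm, so the total variation distance is below $0.3$. The form $e_k^TP_ke_{k+1}$ moves by at least $1/(5\delta)$.

### 8.3. Priors for (ii) and (iii)

Put $d=\lceil r/2\rceil$ and $L=\lceil\log_2r\rceil$. Given a law $\pi$ on $[-1,1]$, draw i.i.d. $\xi_j\sim\pi$ and set
$$A=A_0+\frac h8\sum_{j=1}^d(1+\xi_j)u_jv_j^T.$$
There are two versions.

- **(a)** Take $h=(Nn)^{1/4}$ and $A_0=0$. Let $(u_j)$ and $(v_j)$ be independent uniform orthonormal frames.
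- **(b)** Take $h=\sqrt r$ and $A_0=\sigma_0I_r$. Let $u_j=v_j$ form a uniform orthonormal frame in $\mathbb R^r$, and pad the matrix with zeros.

Apart from the shift $\sigma_0$ in (b), the leading singular values are the ordered values of $h(1+\xi_j)/8$.

Let $\nu$ have total variation at most one and annihilate polynomials of degree at most $L$. Complete its positive and negative parts to probability measures $\pi_\pm$ by adding equal mass at $-1$. Change the law of one $\xi_j$ at a time, conditioning on all the other triples $(\xi_i,u_i,v_i)$. The remaining spheres retain at least half of their dimensions, so Lemma 9 applies at each step. The two laws of $\widetilde A$ are therefore at distance at most $0.3\,d\,2^{-L}\le0.3$.

### 8.4. Proof of (ii)

Use version (b) with $\sigma_0=\mu-h/8$. Take $\nu$ from Lemma 10 with the single interval $I=(-8\delta/h,8\delta/h)$. Both priors then respect the gap around $\mu$.

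Given $j=\operatorname{rank}P_{>\mu}$, the variable $e_1^TP_{>\mu}e_1$ has a beta distribution with mean $j/r$ and variance at most $1/(2r)$. Since $j$ is binomial, the unconditional variance is at most $1/r$. The means under the two priors differ by at least
$$t=\tfrac1{12}e^{-CL\delta/h}.$$
For $\delta\le ch$ and large $r$, we have $t\ge r^{-1/4}$. By Chebyshev's inequality, under each prior the form lies within $t/4$ of its mean with probability at least $0.99$. This proves (ii).

### 8.5. Proof of (iii)

If $r$ is bounded, use a single spike $\alpha\in\{0,h/4\}$ in either version. Lemma 9 with $L=0$ gives the result, because $|\!|\!|\ell|\!|\!|\le r$. Assume from now on that $r$ is large.

To handle every norm, we need displacements at all scales simultaneously. For $l\ge2$, let
$$I_l=(2^{-l},2^{-l}+4^{-l}),\qquad t_l=L4^{-l}.$$
Remove from $[-1,1]$ those $I_l$ with $1\le t_l\le c_1L$, where $c_1$ is a small constant. Since $\operatorname{dist}(I_l,I_{l'})\ge\frac38 2^{-l'}$ for $l\ne l'$, Lemma 10 applies to each removed interval. It gives measures $\nu_l$ on the same set $J$.

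Let $\nu=\sum_l\alpha_le^{-t_l}\nu_l$, with $\alpha_l$ independent and uniform on $[-1,1]$. Conditioning on the other coefficients shows that
$$\mathbb P\big(|\nu(J_{I_l})|<e^{-2t_l}\nu_l(J_{I_l})\big)\le e^{-t_l}.$$
Since $\sum_le^{-t_l}<1$, some choice of $\nu$ has total variation at most one and satisfies
$$|\nu(J_{I_l})|\ge\tfrac16e^{-C_2t_l}$$
for every removed interval. Here $C_2$ is absolute. Choose $c_1$ so that $e^{-C_2t_l}\ge r^{-1/10}$.

Under either prior, with probability at least $0.99$, the number of $\xi_j$ to the right of each removed interval is within $d^{2/3}$ of its mean. Take any two such realizations, one from each prior. For each $l$, at least $\frac r{24}e^{-C_2t_l}$ pairs of corresponding order statistics lie on opposite sides of $I_l$. The singular values in each such pair differ by at least $ht_l/(8L)$.

Let $j\le c_2r$, where $c_2=e^{-4C_2}/24$. Choose the largest available $t_l$ not exceeding $C_2^{-1}\log(r/(24j))$. The available values form a geometric sequence of ratio $4$ in $[1,c_1L]$, so $t_l\ge c\log(er/j)$. Hence the $j$th largest difference between the two singular value vectors is at least $ch\ell_j$.

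Since $\ell$ is decreasing, its first $\lfloor c_2r\rfloor$ coordinates carry a constant fraction of any unitarily invariant norm. The two vectors are therefore at distance at least $ch|\!|\!|\ell|\!|\!|$, and the reduction to testing completes the proof. ∎

## References

[1] J. Agterberg, Distributional theory and statistical inference for linear functions of eigenvectors with small eigengaps, preprint (2023).

[2] A. Basak and O. Zeitouni, Outliers of random perturbations of Toeplitz matrices with finite symbols, *Probab. Theory Related Fields* (2020).

[3] G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*, Academic Press, 1990.

[5] C. Bordenave, D. Chafaï and D. García-Zelada, Convergence of the spectral radius of a random matrix through its characteristic polynomial, *Probab. Theory Related Fields* (2022).

[6] T. T. Cai and M. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Ann. Statist.* (2011).

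[8] Y. Chen, C. Cheng and J. Fan, Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices, *Ann. Statist.* (2021).

[9] C. Cheng, Y. Wei and Y. Chen, Tackling small eigen-gaps: fine-grained eigenvector estimation and inference under heteroscedastic noise, arXiv:2001.04620.

[10] A. Montanari, D. Reichman and O. Zeitouni, On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors, *NeurIPS* (2015).

[11] V. Koltchinskii and D. Xia, Perturbation of linear forms of singular vectors under Gaussian noise, *High Dimensional Probability VII* (2016).

[12] V. Koltchinskii and M. Zhilova, Efficient estimation of smooth functionals in Gaussian shift models, *Ann. Inst. H. Poincaré Probab. Statist.* (2021).

[13] W. Kong and G. Valiant, Spectrum estimation from samples, *Ann. Statist.* (2017).

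[14] O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields* (1999).

[15] G. Li, C. Cai, H. V. Poor and Y. Chen, Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps, arXiv:2104.03298.

[16] F. Liu, K. Wang and W. Wang, Geometric bias in eigenspace perturbation under random heterogeneous noise, arXiv:2606.11263.

[17] S. O'Rourke, V. Vu and K. Wang, Matrices with Gaussian noise: optimal estimates for singular subspace perturbation, *IEEE Trans. Inform. Theory* (2024).

[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[19] L. Stefanski, Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models, *Comm. Statist. Theory Methods* (1989).

[20] S. Thépaut and N. Verzelen, Optimal estimation of Schatten norms of a rectangular matrix, *Ann. Statist.* (2024).

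[21] P. Tran and V. Vu, Davis–Kahan theorem under a moderate gap condition, arXiv:2510.22393.

[22] K. Wang, Analysis of singular subspaces under random perturbations, arXiv:2403.09170.

[23] H. Widom, Extremal polynomials associated with a system of curves in the complex plane, *Adv. Math.* (1969).
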